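# Capacity of a Class of Compound Channels with Memory: Relative Entropy Balls around Non-Negative Definite Estimates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A receiver holds a memoryless channel estimate with finite alphabets and positive entries. The true channel may have arbitrary causal memory, provided that the relative entropies of its one-step conditional laws with respect to the estimate add up to at most $nr$ along every path of length $n$. Allowing private randomization at the encoder, we determine the capacity of this compound channel for every radius $r>0$ when the estimate is non-negative definite in Jelinek's sense. This covers all binary-input estimates. For binary-input symmetric and $q$-ary symmetric estimates, the capacity is the inverse of the straight-line bound of Shannon, Gallager and Berlekamp. That bound, which is not tight for the reliability function, is therefore the exact solution of another coding problem.

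For arbitrary positive estimates, capacity is positive exactly when $r$ is below the zero-rate exponent. Mismatched decoding with the estimate is optimal whenever the sphere-packing parameter is at most a constant $\rho_1>1$. Any unbounded number of private random bits suffices for these results, but for binary-input symmetric estimates deterministic codes are strictly suboptimal in the interior of the straight segment.

## I. Introduction

A system designed around a channel estimate must tolerate the difference between that estimate and the true channel. Patel, Molina and Guillén i Fàbregas [1] describe this difference by a relative entropy ball of radius $r$ centered at the estimate. They expand the worst-case rates and exponents of random codes under mismatched decoding and find a penalty of order $\sqrt r$. These are achievability results for small $r$, and every channel in their ball is memoryless.

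A memoryless estimate does not make the channel memoryless. Intersymbol interference, noise bursts and drift are all possible departures from it. What can safely be assumed of a physical channel is causality. This paper asks for the capacity of the ball when it contains every causal channel that meets a relative entropy constraint. Coding theorems for memoryless and finite-state compound channels [2], [3] do not apply, since the class is rich enough to contain channels tailored to the code.

The answer sits between two classical functions. The radius at which a rate $R$ ceases to be achievable is as follows.

| Channels in the ball | Threshold radius |
|---|---|
| Memoryless | Sphere-packing exponent |
| Causal (this paper) | Straight-line bound, for binary-input symmetric and $q$-ary symmetric estimates; formula (8) for all non-negative definite estimates |
| Able to see the whole input in advance | Reliability function, unknown in general |

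### A. Notation

Sequences are in boldface, and $x^i=(x_1,\dots,x_i)$. Logarithms are natural and $|a|^+=\max\{a,0\}$. We write $I(P,V)$ for the mutual information of input law $P$ and channel $V$, and $D(V\|W|P)$ for conditional relative entropy. Standard estimates from the method of types [5, Ch. 2] are used without comment.

### B. Problem Setup

The alphabets $\mathcal X$ and $\mathcal Y$ are finite. Throughout, the estimate satisfies $\widehat W(y|x)>0$ for all $x,y$, and its rows $\widehat W_x$ are not all equal. We put
$$b=-\log\min_{x,y}\widehat W(y|x),$$
so that $D(Q\|\widehat W_x)\le b$ for every law $Q$ on $\mathcal Y$.

A code of length $n$ and rate $R$ has $M\ge e^{nR}$ equiprobable messages, an encoder $f(\boldsymbol x|m)$, and a decoder $g:\mathcal Y^n\to\{1,\dots,M\}$. The encoder may randomize privately. There is no shared randomness and no feedback. A code is *deterministic* if every $f(\cdot|m)$ is a point mass.

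A rate is *achievable* over a sequence of channel classes if there are codes of that rate whose average error probability, maximized over the class, tends to zero.

### C. Overview of Error Exponents

The constant-composition Gallager function of the estimate is
$$E_0(\rho,P)=\min_V\big\{D(V\|\widehat W|P)+\rho I(P,V)\big\},\qquad \rho\ge0.\tag{1}$$
It is continuous, concave in each argument, and nondecreasing in $\rho$. It lies between $0$ and $\min\{b,\rho\log|\mathcal X|\}$. With $E_0(\rho)=\max_PE_0(\rho,P)$, the sphere-packing exponent at a rate $R>0$ is
$$E_{\rm sp}(R)=\max_{\rho\ge0}\{E_0(\rho)-\rho R\}.\tag{2}$$
Restricting to $\rho\le1$ gives the random coding exponent [5].

The Bhattacharyya distance and its average are
$$d(x,x')=-\log\sum_y\sqrt{\widehat W(y|x)\widehat W(y|x')},\qquad d(P)=\sum_{x,x'}P(x)P(x')d(x,x').\tag{3}$$
Shannon, Gallager and Berlekamp [4] showed that $d^*=\max_Pd(P)$ is the zero-rate exponent. They also showed that the reliability function is at most the *straight-line bound*
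$$E_{\rm sl}(R)=\inf_{0<\alpha\le1}\big\{\alpha E_{\rm sp}(R/\alpha)+(1-\alpha)d^*\big\}.\tag{4}$$
For binary-input channels this bound is not tight at low positive rates [6].

The estimate is *non-negative definite* if $d(P)$ is concave on the simplex. This is the class studied by Jelinek [7]. It contains all binary-input channels, and all channels for which $d(x,x')$ is constant off the diagonal. In general we write $\bar d$ for the upper concave envelope of $d(P)$.

### D. Overview of Causal Adversaries

The closest earlier work concerns adversaries that see the input causally. For a limited number of bit flips, Dey, Jaggi, Langberg and Sarwate [8] introduced the babble-and-push attack. It first adds random noise and then moves the output toward a second plausible codeword. Chen, Jaggi and Langberg [9] proved that the resulting bound is the capacity, using codes built from chunks with independent private indices. Zhang, Jaggi, Langberg and Sarwate [10] extended this to finite-alphabet channels whose output is a deterministic function of the input and the state. Binary adversaries combined with a fixed erasure or symmetric channel are studied in [11].

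In [8]–[10], the decoder can check whether a candidate codeword could have produced the output within the budget. That test is unavailable for a relative entropy ball. Every codeword can produce every output at no cost, and the budget is charged on conditional laws that are never observed.

### E. Contributions and Paper Outline

Section II defines the channel class. The results are the following.

1. In Section III we bound the capacity for every estimate. The bounds coincide at all radii for non-negative definite estimates (Theorem 1). We then give conditions under which the answer is, or is not, the straight-line bound (Theorem 2).
2. In Section IV we show that the mismatched decoder of [1] is optimal for sphere-packing parameters up to some $\rho_1>1$ (Theorem 3). For binary-input symmetric estimates, deterministic codes fall strictly below capacity inside the straight segment (Theorem 4).

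The chunked code is taken from [9]. The converse follows the plan of [8], [10], with a symmetry argument that goes back to [4], [12], [13]. The main new ingredient is the decoder. It combines the Csiszár–Körner score [14] with a test of *when* two codewords are allowed to be correlated. Testing a candidate against each competitor in turn is in the spirit of [15].

Section V concludes, and the proofs are in the Appendices.

## II. A Class of Compound Channels with Memory

**Definition 1.** A *causal channel* of length $n$ is a law of the form
$$W(\boldsymbol y|\boldsymbol x)=\prod_{i=1}^nW_i(y_i|x^i,y^{i-1}).\tag{5}$$
It belongs to the ball $\mathcal B_n(r)$ if
$$\sum_{i=1}^nD\big(W_i(\cdot|x^i,y^{i-1})\,\big\|\,\widehat W_{x_i}\big)\le nr\qquad\text{for all }\boldsymbol x,\boldsymbol y.\tag{6}$$
For $r>0$, the capacity $C(r)$ is the supremum of the rates achievable over $\mathcal B_n(r)$. The capacity with deterministic codes is $C_{\rm det}(r)$.

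The ball of [1] has the arguments of the relative entropy in the other order. The two orders have the same quadratic approximation, which is the one used there. Our proof relies on the chain rule for the order in (6), and we make no claim for the other.

On a word of composition $P$, a memoryless channel $V$ spends $nD(V\|\widehat W|P)$. The threshold radius for memoryless channels is therefore
$$\max_P\ \min_{V:I(P,V)\le R}D(V\|\widehat W|P)=E_{\rm sp}(R).$$

At the other extreme, let $W_i$ depend on all of $\boldsymbol x$. By a change of measure, as in [16], a code whose error exponent on $\widehat W$ exceeds $r$ works throughout the ball. Conversely, such a channel can condition its noise on the error event, at an expected cost equal to minus the logarithm of that event's probability. That version of the problem thus amounts to finding the reliability function.

## III. Capacity

A *schedule* $\mathbf P=(P_t)_{0\le t\le1}$ is a step function whose values are input distributions. For $R>0$, define
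$$\Phi(\alpha,\rho)=\int_0^\alpha E_0(\rho,P_t)\,dt+\int_\alpha^1d(P_t)\,dt-\rho R,\tag{7}$$
$$v(\mathbf P)=\min_{0\le\alpha\le1}\ \max_{\rho\ge0}\Phi(\alpha,\rho),\qquad E_{\rm c}(R)=\sup_{\mathbf P}v(\mathbf P).\tag{8}$$
Define $\bar E_{\rm c}(R)$ in the same way with $\bar d$ in place of $d$.

**Theorem 1.** *Let $R>0$ and $r>0$.*

*(a) If $r<E_{\rm c}(R)$, then $R$ is achievable over $\mathcal B_n(r)$. This remains true if the channel may look ahead by a given number $a_n=o(n)$ of input symbols. It also remains true if the number of random bits at the encoder is limited by any given sequence tending to infinity.*

*(b) If $r>\bar E_{\rm c}(R)$, then the worst-case error probability of codes of rate $R$ is bounded away from zero as $n\to\infty$.*

*(c) If $E_{\rm c}=\bar E_{\rm c}$, and in particular if $\widehat W$ is non-negative definite, then*
$$C(r)=\sup\{R>0:E_{\rm c}(R)>r\},\tag{9}$$
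*where the supremum of the empty set is zero.*

*Proof.* See Appendix B for (a), Appendix C for (b), and the end of Appendix A for (c). ∎

We make four remarks on the theorem.

1) *The worst channel.* Let
$$U_{xx'}(y)=e^{d(x,x')}\sqrt{\widehat W(y|x)\widehat W(y|x')}.\tag{10}$$
Every law $Q$ on $\mathcal Y$ satisfies
$$\tfrac12D(Q\|\widehat W_x)+\tfrac12D(Q\|\widehat W_{x'})=d(x,x')+D(Q\|U_{xx'}).\tag{11}$$
Up to time $\alpha n$, the channel in the converse is memoryless and just noisy enough to hide the message. It then selects a second codeword $\boldsymbol x'$ and emits $U_{x_ix'_i}$, which treats the two codewords alike.

2) *Computation.* For a non-negative definite estimate, schedules with $K$ equal steps attain $E_{\rm c}(R)$ to within $d^*/K$. By concavity, averaging a schedule over each step does not decrease $\Phi(k/K,\rho)$. Between grid points, $\Phi(\alpha,\rho)\ge\Phi(\lfloor K\alpha\rfloor/K,\rho)-d^*/K$.

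3) *Time-varying composition.* Take a constant schedule $P$ with $d(P)<d^*$ for which $\alpha=1$ does not attain the minimum in (8). It is strictly improved by switching to a maximizer of $d$ on a short final interval $[1-h,1]$. The switch raises $\Phi$ for every $\alpha\le1-h$, and the remaining values of $\alpha$ have slack.

4) *Positivity.* For every estimate, $C(r)>0$ if and only if $r<d^*$. A constant schedule gives
$$E_{\rm c}(R)\ge\min\{E_0(\rho,P),d(P)\}-\rho R.$$
As $\rho\to\infty$, $E_0(\rho,P)$ tends to $\min_Q\sum_xP(x)D(Q\|\widehat W_x)$, which is at least $d(P)$ by (11). This proves sufficiency. Necessity follows from $\bar E_{\rm c}(R)\le E_{\rm sl}(R)<d^*$ for $R>0$, where the first inequality is part of the next theorem.

**Theorem 2.**

*(a) For every estimate, $E_{\rm c}\le\bar E_{\rm c}\le E_{\rm sl}$.*

*(b) Suppose that one distribution maximizes $d(\cdot)$ and also $E_0(\rho,\cdot)$ for every $\rho$. Then $E_{\rm c}=\bar E_{\rm c}=E_{\rm sl}$, and*
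$$C(r)=\sup_{\rho>0}\frac{\min\{E_0(\rho),d^*\}-r}{\rho}.\tag{12}$$

*(c) Let $\widehat W$ be non-negative definite. Suppose that $R^*,\rho^*>0$ satisfy $E_0(\rho^*)=d^*$, and that $\rho^*$ is the only maximizer in (2) at rate $R^*$. Then $E_{\rm sl}(R)=d^*-\rho^*R$ on $(0,R^*)$. If some distribution maximizes both $d(\cdot)$ and $E_0(\rho^*,\cdot)$, then $E_{\rm c}=E_{\rm sl}$ on this interval. Otherwise $E_{\rm c}<E_{\rm sl}$ at every point of it.*

*Proof.* See Appendix D. ∎

### A. Example: Binary-Input Symmetric $\widehat W$

Let $\mathcal X=\{0,1\}$, and suppose that an involution of $\mathcal Y$ exchanges the two rows. By concavity and symmetry, the uniform distribution $P$ satisfies the hypothesis of Theorem 2(b).

Here $d^*=d(0,1)/2$, and $E_0(\rho)$ increases from $0$ to $2d^*$. Let $\rho^*$ solve $E_0(\rho^*)=d^*$ and let $V^*$ attain (1) at $(\rho^*,P)$. By strict convexity $V^*$ is unique, hence symmetric. Put
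$$R^*=I(P,V^*)>0,\qquad r^*=D(V^*\|\widehat W|P)=d^*-\rho^*R^*>0.$$
For $r\le r^*$, memory costs nothing. Beyond that radius,
$$C(r)=\frac{d^*-r}{\rho^*},\qquad r^*\le r\le d^*.\tag{13}$$
The capacity vanishes at $d^*$, half the radius at which it vanishes for memoryless channels.

For the binary symmetric channel with crossover probability $0.01$, we have $\rho^*\approx1.99$, $r^*\approx0.357$ and $d^*\approx0.807$. The capacities in nats are as follows.

| $r$ | 0.1 | 0.3 | 0.5 | 0.7 | 0.9 |
|---|---|---|---|---|---|
| Memoryless channels | 0.413 | 0.257 | 0.164 | 0.101 | 0.058 |
| Causal channels | 0.413 | 0.257 | 0.154 | 0.054 | 0 |

### B. Example: $q$-ary Symmetric $\widehat W$

The modulo-additive estimate of [1] has off-diagonal entries $p\in(0,1/q)$ and diagonal entries $\bar p=1-(q-1)p$. Its Bhattacharyya distances are all equal, so Theorem 2(b) again applies with the uniform distribution. The capacity is (12) with
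$$E_0(\rho)=\rho\log q-(1+\rho)\log\Big(\bar p^{\frac1{1+\rho}}+(q-1)p^{\frac1{1+\rho}}\Big),$$
$$d^*=-\frac{q-1}{q}\log\big(2\sqrt{p\bar p}+(q-2)p\big).$$

### C. Example: Ternary-Input $\widehat W$

With three inputs, $d(P)$ is concave exactly when $\sqrt{d(x,x')}$ satisfies the triangle inequality. The ternary estimate used for the achievable rates in [1] has distances of about $0.49$, $0.67$ and $0.70$. Its capacity is therefore given by (9) at every radius.

## IV. Mismatched Decoding and Deterministic Codes

The receiver in [1] decodes as if the estimate were exact. When a message has several codewords, this *mismatched decoder* finds a codeword that maximizes $\prod_i\widehat W(y_i|x_i)$ and outputs its message. Define
$$d_\rho(x,x')=-\log\sum_y\widehat W(y|x)^{\frac1{1+\rho}}\widehat W(y|x')^{\frac\rho{1+\rho}},$$
and let $d_\rho(P)$ be its average under $P\times P$. Thus $d_1=d$.

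**Theorem 3.** *The following hold for every estimate.*

*(a) With a randomized encoder, the mismatched decoder achieves rate $R$ over $\mathcal B_n(r)$ if, for some $P$, either*
$$r<E_0(\rho,P)-\rho R\quad\text{for some }\rho\in[0,1],$$
*or*
$$r<\min\{E_0(\rho,P),d_\rho(P)\}-\rho R\quad\text{for some }\rho\ge1.$$

*(b) There is $\rho_1>1$ with the following property. If the maximum in (2) is attained at some $\rho\le\rho_1$, then $R$ is achievable with the mismatched decoder for all $r<E_{\rm sp}(R)$. It is achievable with no decoder for $r>E_{\rm sp}(R)$.*

*Proof.* See Appendix E. ∎

At small radii, then, neither memory nor mismatched decoding adds to the loss caused by the worst memoryless channel. For the binary symmetric channel above, the random coding exponent shows this up to $r\approx0.12$. Theorem 3(a) extends it to $\rho\approx1.67$, that is, to $r\approx0.28$.

The codes in [1] are deterministic. At large radii this restriction costs capacity, whatever the decoder.

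**Theorem 4.** *If $\widehat W$ is binary-input symmetric, then $C_{\rm det}(r)<C(r)$ for every $r\in(r^*,d^*)$.*

*Proof.* See Appendix F. ∎

This separation depends on the block error criterion. If additional message bits replace the random bits in Theorem 1(a), the resulting deterministic code recovers all but a slowly growing number of bits.

## V. Conclusion

We have determined the capacity of a relative entropy ball of causal channels around any positive, non-negative definite estimate, with private randomization at the encoder. For binary-input symmetric and $q$-ary symmetric estimates it is the inverse of the straight-line bound. For these estimates, the gap between that bound and the reliability function is exactly the advantage that a channel gains from seeing its input in advance.

Three questions remain open.

- For estimates that are not non-negative definite, the bounds of Theorem 1 need not meet at intermediate radii.
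- We have not determined the capacity of the mismatched decoder beyond the range of Theorem 3.
- We have not determined $C_{\rm det}(r)$ on the straight segment.

## Appendix A: Auxiliary Results

Consider a joint law of $(X,X',Y)$ in which $X$ and $X'$ both have law $P$. Put
$$F=D(P_{Y|X}\|\widehat W|P),\qquad A=I(X';X,Y),\qquad J=I(X;X').$$
Define $F'$ and $A'$ by exchanging $X$ and $X'$, and let $\bar F=(F+F')/2$ and $\bar A=(A+A')/2$. Since $A\ge I(X';Y)$ and $A'\ge I(X;Y)$,
$$\bar F+\rho\bar A\ge E_0(\rho,P)\qquad\text{for all }\rho\ge0.\tag{14}$$
The chain rule gives
$$F+A=J+\mathbb E\,D\big(P_{Y|XX'}(\cdot|X,X')\,\|\,\widehat W_X\big).\tag{15}$$
Averaging (15) with its mirror image and using (11),
$$\bar F+\bar A=J+\mathbb E\,d(X,X')+\mathbb E\,D\big(P_{Y|XX'}(\cdot|X,X')\,\|\,U_{XX'}\big).\tag{16}$$
Pinsker's inequality and $0\le d\le b$ then yield
$$\bar F+\bar A\ge d(P)-b\sqrt{2J}.\tag{17}$$
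Choosing $P_{Y|XX'}=U$ in (14) and (16) shows that every coupling of $P$ with itself satisfies
$$E_0(1,P)\le J+\mathbb E\,d(X,X').\tag{18}$$
In particular, $E_0(1,P)\le d(P)$.

Since $0\le E_0\le b$, the maxima of $\Phi(\alpha,\cdot)$ over $\rho\ge0$ and over $\rho\ge1$ are attained at some $\rho\le1+b/R$. Consequently $E_{\rm c}$ and $\bar E_{\rm c}$ are continuous on $R>0$, and $v$ is continuous in the schedule for the $L^1$ distance.

**Lemma 1.** *For every schedule,*
$$v(\mathbf P)=\max\Big\{\max_{0\le\rho\le1}\Phi(1,\rho),\ \ \min_{\alpha}\max_{\rho\ge1}\Phi(\alpha,\rho)\Big\}.\tag{19}$$

*Proof.* For $\rho\le1$ we have $E_0(\rho,P)\le d(P)$, so $\Phi(\alpha,\rho)$ is nonincreasing in $\alpha$. Hence $v$ is at least the first term. It is clearly at least the second.

For the reverse inequality, let $V_t$ attain $E_0(1,P_t)$, and put
$$\sigma(\beta)=\int_0^\beta I(P_t,V_t)\,dt-R.$$
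The function $\sigma$ is continuous, and $\sigma(\beta)$ is a supergradient of the concave function $\Phi(\beta,\cdot)$ at $\rho=1$. Let $\alpha$ attain the minimum in (19).

- If $\sigma(1)<0$, then $\Phi(1,\cdot)$ is maximized in $[0,1]$, so $v$ is at most the first term.
- If $\sigma(\alpha)\ge0$, then $\Phi(\alpha,\cdot)$ is maximized in $[1,\infty)$, so $v$ is at most the second term.
- Otherwise $\sigma(\beta)=0$ for some $\beta>\alpha$. Then $v\le\Phi(\beta,1)\le\Phi(\alpha,1)$, which is at most the second term. ∎

**Proof of Theorem 1(c), given (a) and (b).** Suppose that a schedule has value $v>0$ at rate $R$. If the first term of (19) equals $v$, its maximizer satisfies $\rho\ge v/\log|\mathcal X|$. In the second term, $\rho\ge1$. Lowering the rate by $h$ therefore raises the value by at least $h\min\{1,v/\log|\mathcal X|\}$. Thus $E_{\rm c}$ is strictly decreasing where it is positive, and (9) follows. ∎

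## Appendix B: Proof of Theorem 1(a)

Choose a schedule with $v(\mathbf P)>r$ that has $K$ equal steps with rational values $P_1,\dots,P_K$. Subdividing the steps if necessary, choose $K$ and $\delta>0$ such that
$$r+(1+b/R)\delta+b/K+b\sqrt{2\delta}<v(\mathbf P).\tag{20}$$

### I. The Code

The block contains $K$ chunks of a common length $\ell=n/K-o(n)$, chosen so that every $\ell P_k$ is integer-valued. Consecutive chunks are separated by at least $a_n$ positions. Positions outside the chunks carry a fixed letter and are ignored by the decoder.

Let $M=\lceil e^{nR}\rceil$, and let $S=S_n\le n$ be a power of two that tends to infinity arbitrarily slowly. For all $k\le K$, $m\le M$ and $s\le S$, draw a word $\boldsymbol x_k(m,s)$ uniformly from the length-$\ell$ type class of $P_k$, independently.

To send $m$, the encoder draws independent uniform indices $s_1,\dots,s_K$ and places $\boldsymbol x_k(m,s_k)$ in chunk $k$. Each message has $S^K$ codewords, and the encoder uses $K\log_2S$ random bits.

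Given $\boldsymbol x,\boldsymbol x',\boldsymbol y$, let $F_k,A_k,J_k$ be the quantities of Appendix A evaluated at their joint type in chunk $k$. Call a codeword $\boldsymbol x$ of message $m$ *plausible* for $\boldsymbol y$ if every codeword $\boldsymbol x'$ of every other message satisfies
$$\frac1K\sum_kF_k+\Big|\frac1K\sum_kA_k-R\Big|^+\le r+\delta\tag{21}$$
and
$$J_k\le\delta\quad\text{for every }k\text{ such that}\quad\frac1K\sum_{j<k}A_j>R+\delta.\tag{22}$$
The decoder outputs a message that has a plausible codeword, if there is one.

### II. Selection of the Codebook

For a sufficiently large constant $L$ and all large $n$, some codebook has the following three properties.

- **(C1)** On the memoryless channel $\widehat W$, the probability that the transmitted codeword violates (21) for some $\boldsymbol x'$ is at most $e^{-n(r+\delta/2)}$.
- **(C2)** For every $k$ and all sequences $\boldsymbol x,\boldsymbol y$ on the first $k-1$ chunks, at most $L$ messages have a codeword $\boldsymbol x'$ with $\frac1K\sum_{j<k}A_j>R+\delta$.
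- **(C3)** For every $k$ and all $m\ne m'$, there are at most $L$ values of $s$ for which $\boldsymbol x_k(m,s)$ has empirical mutual information above $\delta$ with some $\boldsymbol x_k(m',s')$.

We show that each holds with probability tending to one.

For (C1), fix the $K$ joint types, for which there are polynomially many choices. The output has the prescribed types with the transmitted codeword with probability at most $e^{-\ell\sum_kF_k}$. Each of the at most $MS^K$ codewords of other messages is independent of this pair. It completes the joint types with probability at most $e^{-\ell\sum_kA_k+o(n)}$. By the union bound, truncated at one, the ensemble average of the probability in (C1) is at most $e^{-n(r+\delta)+o(n)}$. Markov's inequality gives (C1).

For (C2), fix $k,\boldsymbol x,\boldsymbol y$. The messages qualify independently, each with probability at most $e^{-n(R+\delta)+o(n)}$. More than $L$ qualify with probability at most $e^{-(L+1)n\delta+o(n)}$. For large $L$, this survives a union bound over at most $K(|\mathcal X||\mathcal Y|)^n$ choices.

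For (C3), fix $k,m,m'$ and condition on the words of $m'$. The values of $s$ qualify independently, each with probability at most $e^{-n\delta/K+o(n)}$. More than $L$ qualify with probability at most $e^{-(L+1)n\delta/K+o(n)}$. For large $L$, this survives a union bound over $KM^2$ choices.

### III. The Transmitted Codeword Is Plausible

Fix such a codebook and any channel in the ball, with look-ahead at most $a_n$. Given the input $\boldsymbol x$, the log-likelihood ratio
$$\Lambda=\log\frac{W(\boldsymbol Y|\boldsymbol x)}{\widehat W^n(\boldsymbol Y|\boldsymbol x)}$$
is a sum of $n$ terms. By (6), their conditional means given the past add up to at most $nr$. Their conditional second moments are at most $2b^2+2|\mathcal Y|$. Chebyshev's inequality for the martingale part gives
$$\Pr[\Lambda>n(r+\delta/4)]=O(1/n),$$
uniformly over the ball. By (C1), condition (21) therefore fails with probability at most $e^{-n\delta/4}+O(1/n)$.

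Causality is used only for (22). The index $s_k$ is independent of the message and of the inputs and outputs in the first $k-1$ chunks. Condition on those. By (C2), at most $L$ other messages can meet the premise of (22) at $k$. By (C3), each of them rules out at most $L$ values of $s_k$. Hence (22) fails with probability at most $KL^2/S$, which tends to zero.

### IV. At Most One Message Is Plausible

Suppose that codewords $\boldsymbol x$ and $\boldsymbol x'$ of different messages are both plausible for $\boldsymbol y$. Apply (21) in both directions and average. This gives
$$\frac1K\sum_k(\bar F_k+\rho\bar A_k)\le r+\delta+\rho R,\qquad0\le\rho\le1.\tag{23}$$
By (14), the first term in (19) is at most $r+\delta$.

Let $\tau\in\{0,\dots,K\}$ be the largest index such that
$$\frac1K\sum_{k\le\tau}\bar A_k\le R+\delta.\tag{24}$$
For $k\ge\tau+2$, the premise of (22) holds in at least one of the two directions, so $J_k\le\delta$.

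For $\rho\ge1$, add $\rho-1$ times (24) to the case $\rho=1$ of (23):
$$r+\rho(R+\delta)\ge\frac1K\sum_{k\le\tau}(\bar F_k+\rho\bar A_k)+\frac1K\sum_{k>\tau}(\bar F_k+\bar A_k).$$
Use (14) for $k\le\tau$ and (17) for $k\ge\tau+2$, and bound the remaining term below by zero. The result is
$$\Phi(\tau/K,\rho)\le r+\rho\delta+b/K+b\sqrt{2\delta}.$$
The maximum over $\rho\ge1$ is attained at some $\rho\le1+b/R$. Both terms in (19) are thus at most the left side of (20), a contradiction.

The decoder is therefore correct whenever the transmitted codeword is plausible. ∎

## Appendix C: Proof of Theorem 1(b)

### I. Choice of Parameters

By continuity, choose $\delta\in(0,R)$ with $\bar E_{\rm c}(R-\delta)+6\delta<r$, and an integer $K\ge b/\delta$. Choose $\eta\in(0,1)$ so small that:

- $b\eta\le\delta$;
- $\bar d$ varies by at most $\delta$ over $\ell_1$ distance $\eta$;
- $-\log(1-\sqrt\eta)+\eta\log(|\mathcal Y|/\sqrt\eta)\le\delta/4$.

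Take any code of rate $R$. Divide the block into $K$ chunks of length $\ell=\lfloor n/K\rfloor$, followed by fewer than $K$ positions. Fix a finite $\eta$-net of the simplex. By the pigeonhole principle, there are net points $P_1,\dots,P_K$ such that
$$\mathcal E=\{\boldsymbol x:\text{the type of chunk }k\text{ is within }\eta\text{ of }P_k\text{ for all }k\}$$
contains the transmitted word with probability at least $c_0$. The constant $c_0>0$ does not depend on $n$ or on the code.

Apply the definition of $\bar E_{\rm c}(R-\delta)$ to this schedule, and round the minimizing $\alpha$ down to $\tau/K$. Rounding increases the objective by at most $b/K\le\delta$. Convex duality applies because $R-\delta>0$. It gives channels $V_1,\dots,V_\tau$ such that
$$\frac1K\sum_{k\le\tau}I(P_k,V_k)\le R-\delta,\tag{25}$$
$$\frac1K\sum_{k\le\tau}D(V_k\|\widehat W|P_k)+\frac1K\sum_{k>\tau}\bar d(P_k)\le\bar E_{\rm c}(R-\delta)+\delta.\tag{26}$$

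Define
$$\Gamma(\boldsymbol x,\boldsymbol x')=\sum_{\tau\ell<i\le K\ell}D(U_{x_ix'_i}\|\widehat W_{x_i}),\qquad\Gamma_0=\ell\sum_{k>\tau}\bar d(P_k).$$
Call a pair *affordable* if both $\Gamma(\boldsymbol x,\boldsymbol x')$ and $\Gamma(\boldsymbol x',\boldsymbol x)$ are at most $\Gamma_0+3n\delta$. The next lemma combines Plotkin's averaging with the symmetry principle of Komlós [12]; see also [4], [13].

**Lemma 2.** *There is $N$, depending only on $\delta$, $b$ and $|\mathcal X|$, such that every list of $N$ words from $\mathcal E$ has two entries that form an affordable pair.*

*Proof.* Let $\Gamma_+$ and $\Gamma_-$ be the symmetric and antisymmetric parts of $\Gamma$. If no pair is affordable, then for all $j<j'$ the pair $(\boldsymbol x^{(j)},\boldsymbol x^{(j')})$ satisfies one of
$$\Gamma_+>\Gamma_0+2n\delta,\qquad\Gamma_->n\delta,\qquad\Gamma_-<-n\delta.$$
By Ramsey's theorem, if $N$ is large enough in terms of $N_0$, there is a sublist of $N_0$ words in which the same alternative always holds. Renumber these words $1,\dots,N_0$. We show that $N_0$ is bounded.

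Suppose that the first alternative holds. Let $\nu_i$ be the empirical law of the $N_0$ letters in position $i$. By (11), $\Gamma_+$ is a sum of Bhattacharyya distances, so
$$\frac1{N_0^2}\sum_{j,j'}\Gamma_+(\boldsymbol x^{(j)},\boldsymbol x^{(j')})=\sum_{\tau\ell<i\le K\ell}d(\nu_i)\le\Gamma_0+n\delta.$$
The inequality holds because $\bar d$ is concave and the average of $\nu_i$ over chunk $k$ is within $\eta$ of $P_k$. The left side exceeds $(1-1/N_0)(\Gamma_0+2n\delta)$. Since $\Gamma_0\le nb$, this forces $N_0<2+b/\delta$.

For the other two alternatives, write $\Gamma_-(\boldsymbol x,\boldsymbol x')=\langle u(\boldsymbol x),w(\boldsymbol x')\rangle$. The vectors are indexed by $\tau\ell<i\le K\ell$ and $a\in\mathcal X$, with
$$u(\boldsymbol x)_{i,a}=\mathbf 1\{x_i=a\},\qquad w(\boldsymbol x')_{i,a}=\tfrac12\big[D(U_{ax'_i}\|\widehat W_a)-D(U_{ax'_i}\|\widehat W_{x'_i})\big].$$
Then $\|u\|^2\le n$ and $\|w\|^2\le n|\mathcal X|b^2$. Hilbert's inequality [17] states that real sequences $\xi,\zeta$ satisfy
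$$\Big|\sum_{j\ne j'}\frac{\xi_j\zeta_{j'}}{j'-j}\Big|\le\pi\|\xi\|_2\|\zeta\|_2.$$
Applying it in each coordinate and then using Cauchy–Schwarz,
$$\Big|\sum_{j\ne j'}\frac{\Gamma_-(\boldsymbol x^{(j)},\boldsymbol x^{(j')})}{j'-j}\Big|\le\pi N_0\,nb\sqrt{|\mathcal X|}.$$
By antisymmetry all terms have the same sign, so the left side is at least $n\delta N_0\log(N_0/2)$. This again bounds $N_0$. ∎

### II. The First Stage Hides the Message

Let $\mathsf m$ be the message and $\boldsymbol X$ the transmitted word. Let $\boldsymbol Z$ be the output of the first $\tau$ chunks when chunk $k$ passes through the memoryless channel $V_k$. Denote this product channel by $V(\boldsymbol z|\boldsymbol x)$.

Let $Q$ be the product law with marginal $(1-\sqrt\eta)P_kV_k+\sqrt\eta/|\mathcal Y|$ in chunk $k$. For $\boldsymbol x\in\mathcal E$, the variable $\log[V(\boldsymbol Z|\boldsymbol x)/Q(\boldsymbol Z)]$ has variance $O(n)$. By (25) and the choice of $\eta$, its mean is at most $n(R-3\delta/4)$. Hence any randomized guess $\mathsf m'$ drawn from a kernel $\psi(\cdot|\boldsymbol Z)$ satisfies
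$$\Pr[\mathsf m'=\mathsf m,\ \boldsymbol X\in\mathcal E]\le O(1/n)+\frac{e^{n(R-\delta/2)}}{M}\sum_{m,\boldsymbol z}Q(\boldsymbol z)\psi(m|\boldsymbol z)=o(1).\tag{27}$$

Let $\widetilde P$ be the law of $(\mathsf m,\boldsymbol X,\boldsymbol Z)$ conditioned on $\boldsymbol X\in\mathcal E$. Extend it by a copy $(\mathsf m',\boldsymbol X')$ of $(\mathsf m,\boldsymbol X)$ that is conditionally independent given $\boldsymbol Z$. By (27), $\widetilde P[\mathsf m'=\mathsf m]\to0$.

Among $N$ conditionally independent copies, some pair is affordable by Lemma 2. By exchangeability, a given pair is affordable with probability at least $N^{-2}$. So the event
$$\mathcal G=\{\mathsf m\ne\mathsf m'\text{ and }(\boldsymbol X,\boldsymbol X')\text{ is affordable}\}$$
has $\widetilde P[\mathcal G]\ge N^{-2}-o(1)$.

### III. The Second Stage

For each $\boldsymbol z$, draw in advance a word $\boldsymbol x'(\boldsymbol z)$ from $\widetilde P(\cdot|\boldsymbol z)$, choosing arbitrarily if $\widetilde P(\boldsymbol z)=0$. Each outcome of these draws defines a causal channel:

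- In chunk $k\le\tau$, it uses $V_k$.
- In later chunks it uses $U_{x_ix'_i}$, where $\boldsymbol x'=\boldsymbol x'(\boldsymbol z)$.
- In the leftover positions it emits uniform letters.
- If the next step would exceed the budget $nr$, it uses $\widehat W$ from then on.

The last rule places the channel in $\mathcal B_n(r)$. If $\boldsymbol x\in\mathcal E$ and $(\boldsymbol x,\boldsymbol x')$ is affordable, then by (26) the total cost is at most
$$n\big(\bar E_{\rm c}(R-\delta)+5\delta\big)+Kb,$$
which is less than $nr$ for large $n$. In that case the last rule is never invoked.

The law $\widetilde P$ and the event $\mathcal G$ are invariant under exchanging $(\mathsf m,\boldsymbol X)$ with $(\mathsf m',\boldsymbol X')$. On $\mathcal G$, so is the conditional law of the remaining outputs. The decoder cannot output both messages, so it errs with probability at least $1/2$ given $\mathcal G$.

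Averaged over the advance draws, the error probability is at least $c_0/(2N^2)-o(1)$. Some channel in $\mathcal B_n(r)$ attains at least this average. ∎

## Appendix D: Proof of Theorem 2

**(a)** The first inequality follows from $d\le\bar d$. For the second, bound $E_0(\rho,P_t)$ by $E_0(\rho)$ and $\bar d(P_t)$ by $d^*$. For $\alpha>0$, the maximum over $\rho$ is then $\alpha E_{\rm sp}(R/\alpha)+(1-\alpha)d^*$.

**(b)** For the constant schedule at the common maximizer,
$$\Phi(\alpha,\rho)=\alpha E_0(\rho)+(1-\alpha)d^*-\rho R,$$
so its value is $E_{\rm sl}(R)$. This function is affine in $\alpha$ and concave in $\rho$. The minimax theorem gives
$$E_{\rm sl}(R)=\max_{\rho\ge0}\big[\min\{E_0(\rho),d^*\}-\rho R\big],$$
and (12) follows from (9).

**(c)** Let $0<R<R^*$ and $\alpha^*=R/R^*$. Taking $\alpha=\alpha^*$ in (4) gives $E_{\rm sl}(R)\le d^*-\rho^*R$. Taking $\rho=\rho^*$ in (2) gives the reverse inequality.

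If a common maximizer exists, its constant schedule has $\Phi(\alpha,\rho^*)=d^*-\rho^*R$ for all $\alpha$. Hence $E_{\rm c}(R)=E_{\rm sl}(R)$.

Conversely, suppose that $E_{\rm c}(R)=E_{\rm sl}(R)$. For small $h>0$, take a schedule with value at least $E_{\rm sl}(R)-h^2$, and let $P^h$ be its average over $[\alpha^*,\alpha^*+h]$. Put
$$\theta(\rho)=E_0(\rho)-\rho R^*-E_{\rm sp}(R^*).$$
This function is nonpositive and vanishes only at $\rho^*$. By concavity of $d(\cdot)$ and $E_0(\rho,\cdot)$,
$$\Phi(\alpha^*,\rho)\le E_{\rm sl}(R)+h\big(d(P^h)-d^*\big),$$
$$\Phi(\alpha^*+h,\rho)\le E_{\rm sl}(R)+\alpha^*\theta(\rho)+h\big(E_0(\rho,P^h)-d^*\big).$$
The first bound gives $d(P^h)\ge d^*-h$.

Evaluate the second at a maximizer $\rho_h\le1+b/R$ of its left side. It gives $E_0(\rho_h,P^h)\ge d^*-h$ and $\theta(\rho_h)\to0$, so $\rho_h\to\rho^*$ as $h\to0$. Any limit point of $P^h$ therefore maximizes both $d(\cdot)$ and $E_0(\rho^*,\cdot)$. ∎

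## Appendix E: Proof of Theorem 3

**(a)** In the setting of Appendix A, put $\lambda=\rho/(1+\rho)$, $I=I(X;Y)$, $I'=I(X';Y)$ and
$$G=\mathbb E\log\frac{\widehat W(Y|X')}{\widehat W(Y|X)}=(I'-F')-(I-F).$$
Since $A\ge I'$,
$$F+\rho A-\lambda G\ge(1-\lambda)(F+\rho I)+\lambda(F'+\rho I')\ge E_0(\rho,P).\tag{28}$$
By the log-sum inequality, every law $Q$ satisfies $(1-\lambda)D(Q\|\widehat W_x)+\lambda D(Q\|\widehat W_{x'})\ge d_\rho(x,x')$. Combining this with (15), Pinsker's inequality and $0\le d_\rho\le b$,
$$F+A-\lambda G\ge\mathbb E\,d_\rho(X,X')\ge\big|d_\rho(P)-b\sqrt{2J}\big|^+.\tag{29}$$

By continuity we may take $P$ rational. Use the code of Appendix B with $P_k=P$ for all $k$. Parts I–III of that appendix do not use (20), so for any $K$ and $\delta$ the transmitted codeword is plausible with probability tending to one.

Suppose that it is plausible, and that a codeword $\boldsymbol x'$ of another message has at least the same metric. Then $\sum_kG_k\ge0$.

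If $\rho\le1$, then (21) and (28) give $E_0(\rho,P)\le r+\delta+\rho R$.

If $\rho\ge1$, let $\tau$ be the largest index with $\frac1K\sum_{k\le\tau}A_k\le R+\delta$. By (22), $J_k\le\delta$ for $k\ge\tau+2$. Hence (21), (28) and (29) give
$$\begin{aligned}r+\rho(R+\delta)&\ge\frac1K\sum_{k\le\tau}(F_k+\rho A_k-\lambda G_k)+\frac1K\sum_{k>\tau}(F_k+A_k-\lambda G_k)\\&\ge\min\{E_0(\rho,P),d_\rho(P)\}-b/K-b\sqrt{2\delta}.\end{aligned}$$
In either case, the hypothesis is contradicted for large $K$ and small $\delta$.

**(b)** Let $P$ maximize $E_0(1,\cdot)$, so that $d(P)\ge E_0(1)>0$. Apply (18) to the coupling $(1-t)P\times P+t\,\mathrm{diag}(P)$. For small $t>0$,
$$E_0(1,P)\le(1-t)d(P)+O(t^2)<d(P).$$
By continuity and compactness, there is $\rho_1>1$ such that $E_0(\rho,P)\le d_\rho(P)$ whenever $1\le\rho\le\rho_1$ and $P$ maximizes $E_0(\rho,\cdot)$. Part (a) now gives achievability. The converse follows from Theorem 1(b) and $\bar E_{\rm c}\le E_{\rm sl}\le E_{\rm sp}$. ∎

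## Appendix F: Proof of Theorem 4

By symmetry, emitting $U_{xx'}$ costs $2d^*$ under either input when $x\ne x'$. It costs nothing when $x=x'$. Both channels constructed below revert to $\widehat W$ rather than exceed their budget.

Fix $r\in(r^*,d^*)$, so that $0<C(r)<R^*$. For small $\epsilon>0$, put
$$R=C(r)-\epsilon,\qquad\alpha=(R-\epsilon)/R^*,\qquad\gamma=\epsilon^{2/3}.$$
By (13), $\alpha r^*+(1-\alpha)d^*=r+2\rho^*\epsilon$. For sufficiently small $\epsilon$, it follows that
$$\alpha r^*+(1-\alpha)(1-2\gamma)d^*<r\qquad\text{and}\qquad(1-\alpha)d^*<r.\tag{30}$$
Split each word into a prefix of length $n_1=\lfloor\alpha n\rfloor$ and a suffix of length $n_2=n-n_1$.

By the linear programming bound [18], binary codes of relative distance at least $1/2-\gamma$ have asymptotic rate at most
$$H_2\Big(\tfrac12-\sqrt{\tfrac14-\gamma^2}\Big)=O\big(\gamma^2\log(1/\gamma)\big),$$
where $H_2$ is the binary entropy. This is less than $\epsilon/4$ for small $\epsilon$. Hence, for large $n$, any list of at least $e^{n\epsilon/4}$ suffixes has two entries at distance at most $(1/2-\gamma)n_2$.

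Choose $N\ge2$ with $(1-\alpha)d^*N/(N-1)<r$. Take a deterministic code of rate $R$ and group its messages by prefix.

*Case 1: at least half of the messages lie in groups of size at least $N$.* The channel acts as $\widehat W$ on the prefix. It then selects a codeword $\boldsymbol x'$ uniformly from the group of that prefix and emits $U_{x_ix'_i}$. As in Appendix C, these selections can be made in advance.

By Plotkin's bound, any $N$ members of a group include two at distance at most $n_2N/(2(N-1))$. Such a pair is within the budget. Averaging over $N$-subsets shows that, in a large group, the transmitted and selected messages are distinct and within the budget with probability at least $2/N^2$. The symmetry argument of Appendix C gives an error probability of at least $1/(2N^2)$.

*Case 2: otherwise.* There are at least $M/(2N)$ groups. Form a subcode by taking one message from each, so that the prefix identifies a member of the subcode.

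The channel uses $V^*$ on the prefix, at cost $n_1r^*$. For each output $\boldsymbol z$ of the prefix, partition the subcode by the value of $\prod_{i\le n_1}V^*(z_i|x_i)$. There are polynomially many classes. Within each class, greedily match codewords whose suffixes are at distance at most $(1/2-\gamma)n_2$. At most $e^{n\epsilon/4+o(n)}$ members of the subcode remain unmatched.

Each row of $V^*$ has relative entropy $R^*$ with respect to the output law under uniform input, and $n_1R^*\le n(R-\epsilon)$. As in (27), the probability that the transmitted message is an unmatched member of the subcode is at most
$$O(1/n)+e^{n\epsilon/4+o(n)}\,e^{n(R-\epsilon/2)}/M=o(1).$$

If the prefix belongs to a matched codeword, the channel emits $U_{x_ix'_i}$ on the suffix, where $\boldsymbol x'$ is its partner. Otherwise it uses $\widehat W$. By (30), the budget suffices whenever a matched codeword is sent.

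Two partners assign the same probability to every output that begins with $\boldsymbol z$. The error probability is therefore at least $1/(4N)-o(1)$.

In both cases the error probability is bounded away from zero, so $C_{\rm det}(r)\le C(r)-\epsilon$. ∎

## References

[1] P. Patel, F. Molina, and A. Guillén i Fàbregas, "Achievable rates and error exponents for a class of mismatched compound channels," arXiv preprint, May 2025.

[2] A. Lapidoth and P. Narayan, "Reliable communication under channel uncertainty," *IEEE Trans. Inf. Theory*, vol. 44, no. 6, 1998.

[3] A. Lapidoth and E. Telatar, "The compound channel capacity of a class of finite-state channels," *IEEE Trans. Inf. Theory*, vol. 44, no. 3, 1998.

[4] C. E. Shannon, R. G. Gallager, and E. R. Berlekamp, "Lower bounds to error probability for coding on discrete memoryless channels, I and II," *Information and Control*, vol. 10, 1967.

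[5] I. Csiszár and J. Körner, *Information Theory: Coding Theorems for Discrete Memoryless Systems*, 2nd ed. Cambridge University Press, 2011.

[6] R. J. McEliece and J. K. Omura, "An improved upper bound on the block coding error exponent for binary-input discrete memoryless channels," *IEEE Trans. Inf. Theory*, vol. 23, no. 5, 1977.

[7] F. Jelinek, "Evaluation of expurgated bound exponents," *IEEE Trans. Inf. Theory*, vol. 14, no. 3, 1968.

[8] B. K. Dey, S. Jaggi, M. Langberg, and A. D. Sarwate, "Upper bounds on the capacity of binary channels with causal adversaries," *IEEE Trans. Inf. Theory*, vol. 59, no. 6, 2013.

[9] Z. Chen, S. Jaggi, and M. Langberg, "A characterization of the capacity of online (causal) binary channels," in *Proc. ACM Symp. Theory of Computing*, 2015.

[10] Y. Zhang, S. Jaggi, M. Langberg, and A. D. Sarwate, "The capacity of causal adversarial channels," in *Proc. IEEE Int. Symp. Inf. Theory*, 2022.

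[11] V. Suresh, E. Ruzomberka, and D. J. Love, "Stochastic-adversarial channels: Online adversaries with feedback snooping," in *Proc. IEEE Int. Symp. Inf. Theory*, 2021.

[12] J. Komlós, "A strange pigeon-hole principle," *Order*, vol. 7, 1990.

[13] X. Wang, A. J. Budkuley, A. Bogdanov, and S. Jaggi, "When are large codes possible for AVCs?" in *Proc. IEEE Int. Symp. Inf. Theory*, 2019.

[14] I. Csiszár and J. Körner, "Graph decomposition: A new key to coding theorems," *IEEE Trans. Inf. Theory*, vol. 27, no. 1, 1981.

[15] I. Csiszár and P. Narayan, "The capacity of the arbitrarily varying channel revisited: Positivity, constraints," *IEEE Trans. Inf. Theory*, vol. 34, no. 2, 1988.

[16] R. Atar and N. Merhav, "Information-theoretic applications of the logarithmic probability comparison bound," *IEEE Trans. Inf. Theory*, vol. 61, no. 10, 2015.

[17] G. H. Hardy, J. E. Littlewood, and G. Pólya, *Inequalities*, 2nd ed. Cambridge University Press, 1952.

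[18] R. J. McEliece, E. R. Rodemich, H. Rumsey, and L. R. Welch, "New upper bounds on the rate of a code via the Delsarte–MacWilliams inequalities," *IEEE Trans. Inf. Theory*, vol. 23, no. 2, 1977.
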